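# The Optimal Tail Constant of the Light-Tailed M/G/1 with Preemption Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

In a light-tailed M/G/1, good scheduling policies have response time tails of the form $Ke^{-\gamma t}$, and the aim is to make the *tail constant* $K$ small. When job sizes are unknown, the policy known to minimize $K$ relies on free preemption. If preemption takes server time, however little, then any policy that keeps preempting at a steady rate as the backlog grows has an infinite tail constant.

We determine the *optimal tail constant under preemption overhead*, over all nonanticipating regenerative policies. The model has finitely many job classes, unknown sizes, and random light-tailed overheads for pausing and resuming a job. The optimum is a limit of finite batch scheduling problems. It is approached by policies that run FCFS and preempt only when the queue shows that a surge of arrivals has ended. No policy that ever preempts attains it.

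For a single class we obtain explicit answers. At every load, one inequality decides whether FCFS is optimal. When it fails, FCFS can be beaten and no optimal policy exists. In heavy traffic, for deterministic overhead $c$ and sizes with bounded mean residual life, the optimal constant converges to an explicit function of the limit of $c/(1-\rho)$.

## 1 Introduction

Service-level objectives usually concern the tail of the *response time* $T$, the time from a job's arrival to its completion. In an M/G/1 with light-tailed job sizes, first-come first-served (FCFS) has $\mathbb P[T>t]\sim Ke^{-\gamma t}$, and no policy has a larger decay rate $\gamma$ [5]. What a scheduler can improve is the tail constant $K$. Yu and Scully [17] found the optimal constant for known sizes, and Harlev, Yu, and Scully [10] found it for unknown sizes in a Markov model of jobs. The latter policy depends on preemption: it discovers that a job is long by serving it, then sets the job aside.

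Real preemptions take time. Ramakrishna, Peng, and Scully [13] model this with pause and resume overheads, analyze static priority exactly, and call for a general theory of scheduling under overhead. For the tail, overhead is more than a small correction. The rate $\gamma$ is set by the work the server must do, so a steady stream of overhead makes the tail constant infinite (Corollary 4.2). It is therefore unclear whether preemption can still help at all.

We find the *optimal tail constant $K^*$ of the light-tailed M/G/1 with preemption overhead*. Under the assumptions of Section 2, and among regenerative policies, the answer has three parts.

First, $K^*$ is the limit of explicit finite batch problems, at every load and for any finite number of classes. A family of online policies approaches it, but every policy that preempts falls strictly short.

Second, with one class, FCFS is optimal if and only if
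$$
\frac{\mathbb E[e^{\gamma C}]}{\sup_x\mathbb E[e^{\gamma(S-x)}\mid S>x]}+\frac{\gamma}{\lambda+\gamma}\,\mathbb E[e^{\gamma(C+D)}]\ \ge\ 1 .
$$
Here $\lambda$ is the arrival rate, $S$ is the job size, and $C$ and $D$ are the pause and resume overheads. When the inequality fails, there is no optimal policy.

Third, suppose there is one class, $S$ has bounded mean residual life, and each preemption takes a fixed time $c$. Let the load $\rho$ tend to $1$ with $c\,\mathbb E[S^2]/(\mathbb E[S]^3(1-\rho))\to\kappa$. Then
$$
K^*\ \longrightarrow\ \left(\int_0^\infty \exp\Big(-\int_0^v\Psi(\kappa/x)\,dx\Big)\,dv\right)^{-1},
$$
where $\Psi$ is defined by an optimization problem about a single job. In this limit, overhead is negligible when $c\ll 1-\rho$, and preemption gains nothing over FCFS when $c\gg1-\rho$.

### 1.1 Challenges and New Techniques

The overhead-free theory [10, 17] turns the tail constant into the cost $\mathbb E[e^{\gamma T}]$, treats each busy period as a batch, and solves the batch with an index rule. We keep the exponential cost and the use of batches, but the other steps fail. With overhead, the policy changes which jobs belong to a busy period. Each preemption also delays every later job in that busy period, so its cost cannot be read from the preempted job's state.

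Our starting point is the way long delays arise. A job with a very long wait typically arrives at the end of a long surge of work [1]. When it reaches the server, the queue behind it already shows that the surge is over. Overhead spent at that moment falls mostly on jobs with much shorter waits, while overhead spent during the surge falls on the jobs that form the tail.

This leads to three tools:

1. We cut the arrivals into fixed time *windows*, which do not depend on the policy, and bound the interaction between windows.
2. We use a martingale test on the queue to decide when overhead is affordable.
3. We show that in heavy traffic the price of a preemption is a one-dimensional diffusion, which runs from the back of the queue to the front.

### 1.2 Contributions and Outline

After describing the model in Section 2, we:

- Define a batch scheduling problem with overhead (Section 3).
- Prove that it determines $K^*$, give policies that approach $K^*$, and show that preempting policies cannot attain it (Section 4).
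- Find the exact condition under which FCFS is optimal for one class (Section 5).
- Derive the heavy-traffic formula for one class (Section 6).

### 1.3 Prior Work

**Tail scheduling without overhead.** Wierman and Zwart [16] conjectured that FCFS has the best tail constant for light-tailed sizes. Nudge [9] disproved this using size information. Boost [17] is optimal for known sizes. It can be run without preemption, so overhead does not affect that case. For unknown sizes the optimal policy is a Gittins policy [10], which preempts in general. Charlet and Van Houdt [6] study what can be achieved using job types alone. None of these models charges for preemption.

**Scheduling with overhead.** Scully [14] posed optimal M/G/1 scheduling with preemption delays as an open problem, for mean response time. Particular policies have been analyzed, including SRPT [8], policies with checkpoints [15], multilevel policies with age-dependent overhead [12], and static priority [13]. The last of these obtains the full response time transform, and we use its overhead model. These works do not optimize over all policies. Switching costs are known to destroy the optimality of index rules in bandit problems [3].

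## 2 System Model

Jobs arrive at a single server as a Poisson process of rate $\lambda$. Each job independently has a *class*, drawn from a finite set, and a positive *size*, whose distribution depends on the class. We write $S$ for the size of a generic job and assume $\rho=\lambda\mathbb E[S]<1$. The scheduler sees arrival times, classes, and each job's *age*, which is the service it has received. It learns a size only when the job completes.

Sizes are light-tailed in the sense of Cramér: there is $\gamma>0$ with
$$
\lambda(\mathbb E[e^{\gamma S}]-1)=\gamma,\qquad \mathbb E[Se^{\gamma S}]<\infty .
$$
Throughout, we write $\chi=\gamma/\lambda$ and $\varphi=\mathbb E[e^{\gamma S}]=1+\chi$.

### 2.1 Preemption Overhead

Stopping an unfinished class $k$ job is a *preemption*. As in [13], it occupies the server with a *pause* of length $C_k$. Before that job is served again, the server performs a *resume* of length $D_k$. Overhead lengths are independent draws. Overheads cannot be interrupted and do not add to a job's age. We assume that for every class,
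$$
\mathbb E[e^{\gamma(C_k+D_k)}]<\infty,\qquad \mathbb E[C_k+D_k]>0 .
$$
A *slice* is an uninterrupted stretch of service to one job, possibly of length zero. We say the server is *serving* only when some job's age is increasing.

### 2.2 Policies and Tail Constants

A *policy* is any nonanticipating rule that makes finitely many preemptions in finite time. It may randomize and idle. We require it to be *regenerative*: it restarts afresh at a sequence of stopping times, with finite mean spacing, at which the system is empty.

Let $T_\pi$ be the steady-state response time under policy $\pi$. Let $W_\pi$ be the steady-state *workload*, meaning the total remaining size of the jobs present, excluding overheads.

**Definition 2.1.** The *tail constant* of $\pi$ and the *optimal tail constant* are
$$
K_\pi=\limsup_{t\to\infty}e^{\gamma t}\,\mathbb P[T_\pi>t],\qquad K^*=\inf_\pi K_\pi .
$$
A policy is *tail-optimal* if $K_\pi=K^*$. The *waste factor* of $\pi$ is
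$$
\Phi_\pi=\mathbb E\big[e^{\gamma W_\pi}\mid\text{the server is not serving}\big]\in[1,\infty].
$$

### 2.3 Standard Facts

Appendix A summarizes the notation. We use the following classical result [2, Chapter XIII].

**Theorem 2.2 (Cramér–Lundberg).** The steady-state FCFS workload $W$ satisfies $\mathbb P[W>t]\le e^{-\gamma t}$ for all real $t$, and
$$
\lim_{t\to\infty}e^{\gamma t}\,\mathbb P[W>t]=K_W:=\frac{1-\rho}{\lambda\mathbb E[Se^{\gamma S}]-1}.
$$

Suppose $X_1,X_2,\ldots\in[-\infty,\infty)$ are independent of $W$ and $\sum_i\mathbb E[e^{\gamma X_i}]<\infty$. Then dominated convergence gives
$$
\lim_{t\to\infty}e^{\gamma t}\sum_i\mathbb P[W+X_i>t]=K_W\sum_i\mathbb E[e^{\gamma X_i}]. \tag{2.1}
$$
In particular, $K_{\rm FCFS}=\varphi K_W$.

## 3 The Batch Problem

This section defines a finite scheduling problem without arrivals. Arrival times enter only through the cost.

**Definition 3.1.** A *batch* $\mathcal B$ of length $\ell$ is a list of jobs with classes and *stamps* $0<a_1<\dots<a_n\le\ell$.

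(a) A *schedule* serves the batch from time $0$, without idling, and pays the usual overheads. All jobs are available at time $0$. The schedule knows the stamps and classes, learns sizes only through service, and may randomize.

(b) Let $t_j$ be the completion time of job $j$, and let $t_{\max}$ be the last completion time ($0$ if $n=0$). The *cost* of a schedule with *terminal weight* $y\ge0$ is
$$
\mathbb E\Big[\sum_j e^{\gamma(t_j-a_j)}+y\,e^{\gamma(t_{\max}-\ell)}\Big].
$$

(c) $\mathrm{OPT}(\mathcal B,y)$ is the infimum of this cost. $\mathrm{FCFS}(\mathcal B)$ is the cost, with $y=0$, of serving the jobs in stamp order without preemption.

(d) Let $\mathcal B_\ell$ be the random batch formed by the Poisson arrivals in $(0,\ell]$. The *batch ratio* is
$$
r(\ell,y)=\frac{\mathbb E[\mathrm{OPT}(\mathcal B_\ell,y)]}{\lambda\varphi\ell},\qquad r(\ell)=r(\ell,0).
$$

Moving the stamps by at most $\varepsilon$ changes every schedule's cost by a factor of at most $e^{\gamma\varepsilon}$. Near-optimal schedules can therefore be chosen measurably in $\mathcal B$.

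To explain the normalization, let $N(h)$ count the arrivals in $(0,h]$ and define
$$
Z(h)=\varphi^{N(h)}e^{-\gamma h},\qquad u_j=Z(a_j)=\varphi^je^{-\gamma a_j}.
$$
The process $Z$ is a mean-one martingale. It is the likelihood ratio that raises the arrival rate from $\lambda$ to $\lambda\varphi$. Given the stamps, the mean FCFS cost is $\sum_ju_j$, so
$$
\mathbb E[\mathrm{FCFS}(\mathcal B_\ell)]=\int_0^\ell\lambda\varphi\,\mathbb E[Z(h)]\,dh=\lambda\varphi\ell .
$$
Thus $r(\ell)\le1$ compares the best schedule with FCFS.

**Observation 3.2.** Under any policy or schedule, select some jobs by their arrival times or stamps. Condition on all arrival times and classes, on the scheduler's random seed, and on the sizes and overhead lengths of the unselected jobs. Run a clock only while the server works on a selected job or one of its overheads. On this clock, the selected jobs are served by a schedule in the sense of Definition 3.1. We call it the *induced schedule*.

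This holds because, given their classes, the selected jobs' sizes and overheads are independent of the conditioning.

We also need a technical lemma, proved in Appendix B. Let $\mathrm{OPT}_\theta(\mathcal B)$ denote $\mathrm{OPT}(\mathcal B,0)$ with $\theta$ in place of $\gamma$ in the cost.

**Lemma 3.3.** For every batch, $\liminf_{\theta\uparrow\gamma}\mathrm{OPT}_\theta(\mathcal B)\ge\mathrm{OPT}(\mathcal B,0)$. Moreover, $\mathrm{OPT}(\mathcal B,0)$ is unchanged if we allow only schedules with a bounded number of preemptions.

## 4 The Optimal Tail Constant

Our main result says that the batch problem determines the best possible tail.

**Theorem 4.1.** In the model of Section 2, the limit of $r(\ell)$ exists, and
$$
K^*=K_{\rm FCFS}\cdot\lim_{\ell\to\infty}r(\ell)>0 .
$$
The Lull policies of Algorithm 1 have tail constants arbitrarily close to $K^*$. Every policy $\pi$ satisfies
$$
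K_\pi\ge\Phi_\pi K^* .
$$

**Corollary 4.2.**

(a) A policy that preempts with positive probability is not tail-optimal.

(b) If $K_\pi<\infty$, then $\int_0^\infty\mathbb P[\text{overhead in progress}\mid W_\pi>x]\,dx<\infty$.

*Proof.* A policy as in (a) spends a positive fraction of time on overhead, and $W_\pi>0$ during overhead. Hence $\Phi_\pi>1$.

For (b), finiteness of $\Phi_\pi$ gives $\int_0^\infty e^{\gamma x}\,\mathbb P[\text{overhead},\,W_\pi>x]\,dx<\infty$. Also, $e^{\gamma x}\mathbb P[W_\pi>x]\ge e^{\gamma x}\mathbb P[W>x]$ is bounded away from zero. ∎

We prove a lower bound in Section 4.1 and an upper bound in Section 4.2, then combine them in Section 4.3. Both have explicit error terms, which we will need in heavy traffic.

### 4.1 A Lower Bound for Every Policy

**Proposition 4.3.** If $K_\pi<\infty$, then $K_\pi\ge\chi K_W\Phi_\pi$, and for every $\ell>0$,
$$
K_\pi\ge\Phi_\pi K_{\rm FCFS}\left(r(\ell)-\sqrt{\frac{8\varphi}{\chi^2\lambda\ell}}\right).
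$$

*Proof.* Let $0<\theta<\gamma$. Integrating the tail of $T_\pi$ shows that $\mathbb E[e^{\theta T_\pi}]$ is finite and
$$
\limsup_{\theta\uparrow\gamma}\,(1-\theta/\gamma)\,\mathbb E[e^{\theta T_\pi}]\le K_\pi. \tag{4.1}
$$

*Clearing times.* Let $\tau(s)$ be the time taken after $s$ to complete all jobs present at $s$. It is at least $W_\pi(s)$. If job $i$ arrives at $A_i$ and has response time $T_i$, then
$$
e^{\theta\tau(s)}\le1+\sum_{A_i\le s}e^{\theta(A_i+T_i-s)}.
$$
Averaging over $s$ with the renewal-reward theorem gives, in steady state,
$$
\mathbb E[e^{\theta W_\pi}]\le\mathbb E[e^{\theta\tau}]\le1+\frac\lambda\theta\,\mathbb E[e^{\theta T_\pi}]. \tag{4.2}
$$

*Workload.* This step is the classical work decomposition [4]. Over a regeneration cycle, the upward jumps of $e^{\theta W_\pi}$ balance its downward drift, so
$$
\lambda(\mathbb E[e^{\theta S}]-1)\,\mathbb E[e^{\theta W_\pi}]=\theta\,\mathbb E[e^{\theta W_\pi};\text{serving}].
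$$
The server is serving a fraction $\rho$ of the time. Therefore
$$
\mathbb E[e^{\theta W_\pi}]=\frac{(1-\rho)\theta}{\theta-\lambda(\mathbb E[e^{\theta S}]-1)}\,\mathbb E[e^{\theta W_\pi}\mid\text{not serving}],
$$
and by monotone convergence,
$$
\lim_{\theta\uparrow\gamma}\,(1-\theta/\gamma)\,\mathbb E[e^{\theta W_\pi}]=K_W\Phi_\pi. \tag{4.3}
$$
Together, (4.1)–(4.3) give the first claim.

*One window.* Consider the jobs arriving in $(s,s+\ell]$, at times $s+a_j$. Let $t_j$ be their completion times in the induced schedule. Once job $j$ and all jobs present at $s$ have completed, the server has spent at least $W_\pi(s)$ on the old jobs and at least $t_j$ on the window. Thus
$$
\max\{a_j+T_j,\ \tau(s)\}\ge W_\pi(s)+t_j .
$$
Put $Y=\sum_je^{-\gamma a_j}$ and fix $y_0>0$. On the event $Y\le y_0$,
$$
e^{\theta W_\pi(s)}\sum_je^{\theta(t_j-a_j)}\le\sum_je^{\theta T_j}+y_0\,e^{(\gamma-\theta)\ell}e^{\theta\tau(s)}.
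$$
The workload $W_\pi(s)$ is fixed by the conditioning in Observation 3.2, and it is independent of the window's batch. Taking expectations and averaging over $s$ gives
$$
\mathbb E[e^{\theta W_\pi}]\;\mathbb E[\mathrm{OPT}_\theta(\mathcal B_\ell);Y\le y_0]\le\lambda\ell\,\mathbb E[e^{\theta T_\pi}]+y_0\,e^{(\gamma-\theta)\ell}\,\mathbb E[e^{\theta\tau}].
$$
Multiply by $1-\theta/\gamma$ and let $\theta\uparrow\gamma$. By (4.1)–(4.3), Lemma 3.3, and Fatou's lemma,
$$
K_W\Phi_\pi\,\mathbb E[\mathrm{OPT}(\mathcal B_\ell,0);Y\le y_0]\le\lambda\ell\,K_\pi\Big(1+\frac{y_0}{\gamma\ell}\Big). \tag{4.4}
$$

*Removing the truncation.* Weighting by $Z(h)$ makes the arrival rate at most $\lambda\varphi$ everywhere, so $\mathbb E[Z(h)Y]\le\varphi/\chi$. By the Mecke formula for Poisson processes,
$$
\mathbb E\Big[Y\sum_ju_j\Big]=\int_0^\ell\lambda\varphi\,\mathbb E\big[Z(h)(Y+e^{-\gamma h})\big]\,dh\le\lambda\varphi\ell\cdot\frac{2\varphi}{\chi}.
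$$
Since $\mathrm{OPT}(\mathcal B,0)\le\mathrm{FCFS}(\mathcal B)$, the expectation in (4.4) is at least $\lambda\varphi\ell\,(r(\ell)-2\varphi/(\chi y_0))$. Using $r(\ell)\le1$, we obtain
$$
K_\pi\ge\Phi_\pi K_{\rm FCFS}\Big(r(\ell)-\frac{2\varphi}{\chi y_0}-\frac{y_0}{\gamma\ell}\Big).
$$
Choose $y_0$ to make the two error terms equal. ∎

### 4.2 The Lull Policy

We cannot apply a good batch schedule to every window, because the overhead would build up over a surge. Instead we apply it at most once per busy period, and only if the arrivals behind the window are sparse enough.

Fix a window length $\ell$ and a terminal weight $y>0$. Define
$$
\nu=\frac{\gamma-\lambda\log\varphi}{2}\ge\frac{\lambda\chi^2}{4\varphi},\qquad\beta=\frac{y\nu}{\lambda},\qquad\varepsilon_y=\sqrt{\frac{4\varphi}{\chi^2y}} .
$$

**Definition 4.4.**

(a) Compute $Z$ from the arrivals after the end of a window. These arrivals are *calm for time $h$* if $Z(h')\le\beta e^{-\nu h'}$ for all $h'\le h$.

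(b) A batch is *promising* if $\mathrm{OPT}(\mathcal B,y)+\varepsilon_y\mathrm{FCFS}(\mathcal B)<\mathrm{FCFS}(\mathcal B)$.

For $\varphi\ge1$, differentiation shows that $4(\sqrt\varphi-1)\le\varphi-1+\log\varphi$. This inequality says that $(Z(h)e^{\nu h})^{1/2}$ is a supermartingale. By the maximal inequality,
$$
\mathbb P[\text{the arrivals are not calm forever}]\le\beta^{-1/2}\le\varepsilon_y. \tag{4.5}
$$

> **Algorithm 1: Lull**
>
> *Parameters:* $\ell$, $y$, a minimum look-ahead $h_0>0$, and, for each promising batch, a schedule whose cost is within a fixed tolerance of $\mathrm{OPT}(\mathcal B,y)$.
>
> Cut time into windows of length $\ell$, and serve jobs in FCFS order. When the first job of window $(s,s+\ell]$ is about to start, at time $s+\ell+h$, check whether:
>
> - no window has been rescheduled in the current busy period;
> - $h\ge h_0$;
> - the window's batch is promising;
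> - the arrivals after the window have been calm for time $h$.
>
> If all four hold, *reschedule* the window: serve its jobs by the chosen schedule, then return to FCFS.

These checks use only past arrivals. By Wald's identity, the overhead in a busy period has bounded mean, and hence so does the busy period. The policy regenerates at window boundaries where the system is empty.

**Proposition 4.5.** The infimum of $K_\pi$ over Lull policies with parameters $\ell$ and $y$ is at most
$$
\frac{K_W}{\lambda\ell}\,\mathbb E\Big[\min\big\{\mathrm{FCFS}(\mathcal B_\ell),\ \mathrm{OPT}(\mathcal B_\ell,y)+\varepsilon_y\mathrm{FCFS}(\mathcal B_\ell)\big\}\Big].
$$
In particular, it is at most $K_{\rm FCFS}\,(r(\ell,y)+\varepsilon_y)$.

*Proof.* If a job follows a rescheduled window in the same busy period, charge the job to that window. Charge every other job to its own window. We bound the expected number of jobs with $T>t$ that are charged to a window $(s,s+\ell]$.

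Run FCFS on the same arrivals. Its workload never exceeds Lull's, so the two systems agree in each Lull busy period until a window is rescheduled. In particular, our window can be rescheduled only at time $s+W(s)$, where $W(s)$ is the FCFS workload.

The variable $W(s)$ is independent of later arrivals and is stochastically at most $W$. Each bound below is increasing in it, so we replace it by $W$. Let $G$ be the event that the batch is promising, and let $F_j$ be the total size of its first $j$ jobs. There are four kinds of charged job. For each kind, we multiply the expected count by $e^{\gamma t}$ and let $t\to\infty$.

*(a) Jobs of the window, served as under FCFS.* If $W<\ell+h_0$, then $T\le\ell+h_0+F_j$. This case contributes zero, because $\mathbb E\sum_je^{\gamma F_j}<\infty$. Otherwise $T=W+F_j-a_j$, and either $G$ fails or the later arrivals are not calm forever. By (2.1) and (4.5), the contribution is at most
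$$
K_W\big(\mathbb E[\mathrm{FCFS}(\mathcal B_\ell);G^c]+\varepsilon_y\,\mathbb E[\mathrm{FCFS}(\mathcal B_\ell);G]\big).
$$

*(b) Jobs of the window, when it is rescheduled.* Here $T=W+t_j-a_j$. The contribution is at most $K_W\,\mathbb E[\sum_je^{\gamma(t_j-a_j)};G]$.

*(c) Later jobs that arrive by time $s+W$.* Suppose the $i$th arrival after the window comes at time $s+\ell+h_i$ and has size $S_i'$. Then
$$
T=W+t_{\max}-\ell+S_1'+\dots+S_i'-h_i,
$$
and calmness gives $Z(h_i)\le\beta e^{-\nu h_i}$. Given the arrival times, $e^{\gamma(S_1'+\dots+S_i'-h_i)}$ has mean $Z(h_i)$. Also, $\mathbb E\sum_i\beta e^{-\nu h_i}=\lambda\beta/\nu=y$. By (2.1), the contribution is at most $K_W\,y\,\mathbb E[e^{\gamma(t_{\max}-\ell)};G]$.

*(d) Later jobs that arrive after time $s+W$.* Let $X$ be $t_{\max}$ plus the total size of the jobs in (c). The $i$th job of the present kind has $T=X+R_i$. Here $R_i$ is an independent random walk whose steps are a size minus an interarrival time.

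Tilting the steps by $e^{\gamma x}$ gives a walk with positive drift, whose expected number of visits to a unit interval is uniformly bounded. Hence $\sum_i\mathbb P[R_i>x]\le K_0e^{-\gamma x}$ for some constant $K_0$ and all real $x$. The contribution is at most $K_0\,\mathbb E[e^{\gamma X};\text{rescheduled}]$.

Calmness gives $\varphi^{N(W-\ell)}\le\beta e^{(\gamma-\nu)(W-\ell)}$, where $N$ counts arrivals after the window. So the contribution is at most
$$
K_0\,\beta\;\mathbb E[e^{\gamma t_{\max}};G]\;\mathbb E\big[e^{(\gamma-\nu)(W-\ell)};W\ge\ell+h_0\big]=O(e^{-\nu h_0}).
$$
The first expectation is finite because $y>0$.

The bounds in (b) and (c) add up to $K_W$ times the expected cost of the chosen schedules on $G$. Add all four bounds and divide by $\lambda\ell$, the mean number of jobs per window. Then let $h_0\to\infty$ and let the tolerance tend to zero. ∎

### 4.3 Proof of Main Result

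Proposition 4.3 gives $K^*\ge\chi K_W>0$ and $K^*\ge K_{\rm FCFS}\limsup_\ell r(\ell)$. For the other direction, we show that the terminal weight is negligible in long windows.

Choose schedules for $\mathcal B_\ell$ whose expected cost, with $y=0$, is at most $\lambda\varphi\ell\,r(\ell)+1$. Let $t_{\max}(s)$ be the last completion time among jobs with stamps at most $s$. As in (4.2),
$$
\int_0^\ell e^{\gamma(t_{\max}(s)-s)}\,ds\le\frac1\gamma\Big(1+\sum_je^{\gamma(t_j-a_j)}\Big).
$$
Fix $\varepsilon\in(0,1)$. As $\ell\to\infty$, there is therefore some $s\in[(1-\varepsilon)\ell,\ell]$ with $\mathbb E[e^{\gamma(t_{\max}(s)-s)}]=O(1/\varepsilon)$. The induced schedule on the jobs with stamps at most $s$ shows that, for fixed $y$ and $\varepsilon$,
$$
r(s,y)\le\frac{r(\ell)}{1-\varepsilon}+O(1/\ell).
$$
Apply Proposition 4.5 with window length $s$. Let $\ell\to\infty$, and then let $y\to\infty$ and $\varepsilon\to0$. The infimum over Lull policies is at most $K_{\rm FCFS}\liminf_\ell r(\ell)$.

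So the limit exists, it equals $K^*/K_{\rm FCFS}$, and Lull policies approach $K^*$. Letting $\ell\to\infty$ in Proposition 4.3 gives $K_\pi\ge\Phi_\pi K^*$. ∎

## 5 When Is FCFS Tail-Optimal?

From here on there is one class, so jobs can be told apart only by arrival time and age. Define
$$
\varphi_C=\mathbb E[e^{\gamma C}],\qquad\varphi_D=\mathbb E[e^{\gamma D}],\qquad\psi(x)=\mathbb E[e^{\gamma(S-x)}\mid S>x].
$$
Let $\psi^*\in[\varphi,\infty]$ be the supremum of $\psi(x)$ over ages $x\ge0$ with $\mathbb P[S>x]>0$.

**Theorem 5.1.** Suppose there is one class, and consider the condition
$$
\frac{\varphi_C}{\psi^*}+\frac{\gamma}{\lambda+\gamma}\,\varphi_C\varphi_D\ge1. \tag{5.1}
$$

(a) If (5.1) holds, then FCFS is tail-optimal.

(b) If (5.1) fails, then $K^*<K_{\rm FCFS}$ and no policy is tail-optimal.

For example, let $S$ be hyperexponential with smallest rate $\mu$, and let pauses be free. Then $\psi^*=\mu/(\mu-\gamma)$, so FCFS is tail-optimal exactly when $\mathbb E[e^{\gamma D}]\ge(\lambda+\gamma)/\mu$.

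Condition (5.1) comes from asking whether one preemption can help in a large batch with equal stamps. The next lemma shows that when it cannot, no combination of preemptions can.

**Lemma 5.2.** Under (5.1), every schedule for $n$ jobs with a bounded number of preemptions has $\mathbb E\sum_je^{\gamma t_j}\ge\varphi+\dots+\varphi^n$.

*Proof.* Let $\mathbb Q$ tilt the law of every size and overhead by $e^{\gamma x}$. At a completion time $t$, the likelihood ratio of the observed history is $e^{\gamma t}/J$, where $J$ is a product with one factor per job:

- An untouched job contributes $1$.
- A completed job that was preempted $i$ times contributes $\varphi(\varphi_C\varphi_D)^i$.
- A job waiting at age $x$ after its $i$th preemption contributes $\varphi\,\varphi_C(\varphi_C\varphi_D)^{i-1}/\psi(x)$.

Thus $\mathbb E\sum_je^{\gamma t_j}=\mathbb E_{\mathbb Q}[J_1+\dots+J_n]$, where $J_i$ is the value of $J$ at the $i$th completion. We bound this sum on every sample path.

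Put $\sigma=\varphi_C\varphi_D\ge1$ and $\alpha=\min\{1,\varphi\varphi_C/\psi^*\}$. Since $\gamma/(\lambda+\gamma)=1-1/\varphi$, condition (5.1) gives
$$
(1-1/\varphi)\,\sigma+\alpha/\varphi\ge1. \tag{5.2}
$$
Suppose exactly $p$ jobs are ever preempted on the path. At the $(n-i)$th completion, at most $\min\{i,p\}$ of them are unfinished. Hence
$$
J_{n-i}\ge\varphi^{n-i}A_p(i),\qquad\text{where }A_p(i)=\sigma^{p-\min\{i,p\}}\alpha^{\min\{i,p\}}.
$$
Let $X$ be geometric, with $\mathbb P[X=i]=(1-1/\varphi)\varphi^{-i}$ for $i\ge0$. We have $A_0=1$, and for $p\ge1$,
$$
\mathbb E[A_p(X)]=(1-1/\varphi)\,\sigma^p+(\alpha/\varphi)\,\mathbb E[A_{p-1}(X)].
$$
By (5.2) and induction, $\mathbb E[A_p(X)]\ge1$. Because $A_p$ is nonincreasing, $\mathbb E[A_p(X)\mid X<n]\ge1$ as well. This says that $\sum_{i<n}\varphi^{n-i}A_p(i)\ge\sum_{i<n}\varphi^{n-i}$. ∎

*Proof of Theorem 5.1.* (a) Setting $a_{n+1}=\infty$, we have
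$$
\sum_je^{\gamma(t_j-a_j)}=\sum_{i=1}^n\big(e^{-\gamma a_i}-e^{-\gamma a_{i+1}}\big)\sum_{j\le i}e^{\gamma t_j}. \tag{5.3}
$$
By Lemma 3.3, we may assume a bounded number of preemptions. Apply Lemma 5.2 to the induced schedule on the first $i$ jobs. It shows that FCFS minimizes the mean of every inner sum at once. So $r(\ell)=1$ for all $\ell$, and Theorem 4.1 gives $K^*=K_{\rm FCFS}$.

(b) Pick an age $x$ with $\varphi_C/\psi(x)+(1-1/\varphi)\varphi_C\varphi_D<1$. Consider $n$ jobs with all stamps set to $0$. Follow FCFS, except that if job $1$ is unfinished at age $x$, move it to the end. Given that event, the costs of FCFS and of this schedule are $e^{\gamma x}$ times, respectively,
$$
\psi(x)\sum_{i=0}^{n-1}\varphi^i\qquad\text{and}\qquad\varphi_C\sum_{i=1}^{n-1}\varphi^i+\varphi_C\varphi_D\,\psi(x)\,\varphi^{n-1}.
$$
The ratio of the second to the first tends to $\varphi_C/\psi(x)+(1-1/\varphi)\varphi_C\varphi_D<1$. Fix $n$ for which the new schedule is strictly better.

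Take $y$ large, so that $\varepsilon_y$ is small. Then take $\ell$ large, so that this schedule's terminal cost is small. Every batch of exactly $n$ jobs with stamps close enough to $0$ is now promising. Such batches have positive probability, so Proposition 4.5 gives $K^*<K_{\rm FCFS}$.

By Corollary 4.2, a tail-optimal policy would never preempt. Its induced schedules would then be nonpreemptive. For such schedules, (5.3) with $\theta$ in place of $\gamma$ shows that the cost is at least $\sum_j\mathbb E[e^{\theta S}]^je^{-\theta a_j}$. The proof of Proposition 4.3 therefore applies with $1$ in place of $r(\ell)$. It gives $K_\pi\ge K_{\rm FCFS}>K^*$, a contradiction. ∎

## 6 The Optimal Tail Constant in Heavy Traffic

We now evaluate the limit in Theorem 4.1 as $\rho\to1$. There is one class, and the size distribution is fixed, with mean $m$ and bounded mean residual life
$$
m^*=\sup_x\mathbb E[S-x\mid S>x]<\infty .
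$$
This covers all bounded, phase-type, and gamma distributions. It implies $\mathbb E[e^{\theta(S-x)}\mid S>x]\le1/(1-\theta m^*)$ for $0\le\theta<1/m^*$. So Cramér's condition holds for $\rho$ near $1$, and Taylor expansion gives
$$
\gamma\sim\frac{2(1-\rho)}{\lambda\mathbb E[S^2]},\qquad\log\varphi=\gamma m+O(\chi^2),\qquad K_{\rm FCFS}\to1 .
$$
Pauses and resumes are deterministic, with total length $c=c(\rho)$.

### 6.1 Checkpoint Lists and the Limit

The limit depends on how much can be gained from a given number of preemptions per job.

**Definition 6.1.** Ages $0=x_0<x_1<\dots<x_d=\infty$ split a job into $d$ *stages*. Stage $i$ has completion probability and share of work
$$
p_i=\mathbb P[x_{i-1}<S\le x_i],\qquad q_i=\frac1m\int_{x_{i-1}}^{x_i}\mathbb P[S>x]\,dx .
$$
These ages form a *checkpoint list* if every $p_i$ is positive and $q_i/p_i$ is nondecreasing. The list's *gain* is $\sum_iq_i\log(q_i/p_i)$, and its *preemption count* is $\sum_{i=1}^{d-1}\mathbb P[S>x_i]$.

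Let $I(f)$ be the supremum of the mean gain over finite mixtures of lists with mean preemption count at most $f$. Define
$$
g(f)=e^{-I(f)},\qquad\Psi(\omega)=\inf_{f\ge0}\,\{g(f)+\omega f\}.
$$

Informally, $g(f)$ is the cost relative to FCFS with $f$ free preemptions per job. The value $\Psi(\omega)$ is the best cost when each preemption has price $\omega$.

The function $I$ is concave and nondecreasing. In any list, $q_1/p_1\le1$ and $q_d/p_d\le m^*/m$, so the gain is at most $(1-q_1)\log(m^*/m)$. Hence
$$
0\le I(f)\le\min\{1,\,fm^*/m\}\,\log(m^*/m).
$$
It follows that $g$ is Lipschitz and decreases from $1$ to a limit $g(\infty)>0$. Likewise, $\Psi$ is continuous, increases from $g(\infty)$, and equals $1$ for large $\omega$.

**Theorem 6.2.** Suppose there is one class with $m^*<\infty$ and deterministic overhead $c$. Let $\rho\uparrow1$ with
$$
\frac{c\,\mathbb E[S^2]}{m^3(1-\rho)}\to\kappa\in[0,\infty].
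$$
Then $K^*\to R(\kappa)$, where $R(\infty)=1$ and, for finite $\kappa$,
$$
R(\kappa)=\left(\int_0^\infty\exp\Big(-\int_0^v\Psi(\kappa/x)\,dx\Big)\,dv\right)^{-1}.
$$

The theorem also holds for $c=0$ (Appendix B), so $R(0)=g(\infty)$ is the limit with free preemption. Any fixed $c>0$ gives $\kappa=\infty$, and the whole advantage over FCFS disappears.

For example, let $S$ be $1$ with probability $0.9$ and $11$ otherwise. The best checkpoint is at age $1$, and $g(f)=(3/5)^{\min\{10f,1\}}$. Free preemption therefore cuts the limiting tail constant by 40%. Since $\Psi(\omega)=1$ for $\omega\ge10\log(5/3)$, the formula gives $R(\kappa)\ge1-\frac23e^{-\kappa/5.11}$.

### 6.2 From Batches to a Control Problem

Assume $\kappa<\infty$ and put $k=\kappa/2$, so that $\gamma c/\chi^2\to k$. Fix $H>0$ and take windows of length $\ell=H/(\lambda\chi^2)$.

Let $w$ be positive and continuous on $[0,H]$, and extend it as a constant beyond $H$. We say that a sequence of batches *has profile $w$* if, as $\rho\to1$,
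$$
\chi^2n\to H,\qquad\max_j|u_j-w(\chi^2j)|\to0,\qquad\varphi^ne^{-\gamma\ell}\to w(H).
$$
For $z\ge0$, define
$$
\mathcal V(w,z)=\inf_f\left\{\int_0^Hw(t)\,e^{k\int_0^tf}\,g(f(t))\,dt+z\,w(H)\,e^{k\int_0^Hf}\right\},
$$
where the infimum is over nonnegative step functions. Preempting $f(t)$ times per job at position $t$ multiplies the local cost by $g(f(t))$, but it inflates all later costs.

**Lemma 6.3.** For batches $\mathcal B$ with profile $w$:

(a) $\limsup\chi^2\,\mathrm{OPT}(\mathcal B,z/\chi^2)\le\mathcal V(w,z)$.

(b) $\liminf\chi^2\,\mathrm{OPT}(\mathcal B,0)\ge\mathcal V(w,0)$.

We prove (a) here, because the proof describes the schedule that Lull should use. Part (b) is proved in Appendix C.

*Proof of (a).* Fix a step function $f$ and $\varepsilon>0$. For each value of $f$, fix a mixture of lists with mean preemption count at most $f$ and mean gain $\bar I\ge I(f)-\varepsilon$.

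Split the batch into groups of $b=\lceil\chi^{-3/2}\rceil$ consecutive jobs, and serve the groups in order. Each job independently draws a list from the mixture for its group's position. Below, $i$ ranges over the stages of all lists in that mixture, and the mixture probabilities are absorbed into $p_i$ and $q_i$.

Within a group, give stage $i$ of the $j$th job the key
$$
j\log\varphi+\delta_i,\qquad\text{where }\delta_i=\log(q_i/p_i).
$$
Serve stages in increasing order of key. This is feasible because each job's keys are nondecreasing. It is a boost ordering in the spirit of [10, 17].

The part of job $j'$ with keys at most $x$ has exponential moment
$$
\exp\Big(\log\varphi\sum_iq_i\,\mathbf 1\{j'\log\varphi+\delta_i\le x\}+O(\chi^2)\Big)
$$
at rate $\gamma$. Since $\chi^2b\to0$, the product of these moments over the group is at most $\exp(\sum_iq_i(x-\delta_i)^+ +o(1))$. The group's own overhead contributes a factor $e^{O(\gamma cb)}\to1$.

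Now condition on the stage in which job $j$ completes, and measure time from the start of its group. Except for the first $O(1/\chi)$ jobs, the positive parts can be dropped, and
$$
\mathbb E[e^{\gamma t_j}]\le(1+o(1))\sum_ip_i\,\varphi^je^{\delta_i-\bar I}=(1+o(1))\,\varphi^je^{-\bar I}.
$$
The exceptional jobs have $\mathbb E[e^{\gamma t_j}]=O(\varphi^j)$ and form a vanishing fraction of the group.

The total time spent on a job is at most its size plus $c$ for each checkpoint it passes. These bounds are independent across jobs, and each has exponential moment at most $\varphi\exp(\chi^2(kf+o(1)))$. So at position $t$, the earlier groups contribute their FCFS factor times at most $e^{k\int_0^tf+o(1)}$. The same holds for the terminal cost. Summing over jobs gives a Riemann sum for the objective in $\mathcal V$, up to a factor $e^\varepsilon$. ∎

### 6.3 The Price of a Preemption

In a random batch, $\log u_j$ is a random walk whose steps have mean $\log\varphi-\chi\sim-\chi^2/2$ and variance $\chi^2$. By Donsker's theorem, the limiting profile is $w(t)=e^{B(t)-t/2}$, where $B$ is a standard Brownian motion.

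**Lemma 6.4.** For this profile and every $z\ge0$, we have $\mathbb E[\mathcal V(w,z)]/H\to R(\kappa)$ as $H\to\infty$.

*Proof.* By Peano's theorem, there is a solution of
$$
-V'(t)=w(t)\,\Psi\big(kV(t)/w(t)\big),\qquad V(H)=z\,w(H).
$$
For every control $f$, the definition of $\Psi$ gives
$$
\frac{d}{dt}\Big(e^{k\int_0^tf}\,V(t)\Big)\ge-w(t)\,e^{k\int_0^tf}\,g(f(t)).
$$
So the cost of $f$ is at least $V(0)$. Conversely, the price $kV/w$ is continuous, so some step function attains the infimum in $\Psi$ to within $\varepsilon g(\infty)$ at every $t$. Its cost is at most $V(0)/(1-\varepsilon)$. Thus $\mathcal V(w,z)=V(0)$. The same argument identifies $V(t)$ as the value of the problem on $[t,H]$.

Reverse time by setting $U(s)=V(H-s)/w(H-s)$ and $\tilde B(s)=B(H)-B(H-s)$. The identification of $V$ shows that $U$ is adapted to $\tilde B$. Since $w(H)/w(H-s)=e^{\tilde B(s)-s/2}$, Itô's formula gives
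$$
dU=\Psi(kU)\,ds+U\,d\tilde B,\qquad U(0)=z,\qquad U(H)=\mathcal V(w,z).
$$
For constant $\Psi$, this is the diffusion associated with Dufresne's perpetuity [7]. The drift is bounded, so $U$ has locally bounded second moments, and
$$
\mathbb E[U(H)]=z+\int_0^H\mathbb E[\Psi(kU(s))]\,ds. \tag{6.1}
$$

The process $U$ is positive after time $0$. Its scale density $\exp(\int_u^\infty2\Psi(kx)x^{-2}dx)$ is integrable at neither $0$ nor $\infty$. Its speed density is proportional to
$$
u^{-2}\exp\Big(-\int_u^\infty2\Psi(kx)\,x^{-2}\,dx\Big),
$$
which is integrable. So $U$ is positive recurrent, and time averages of bounded functions converge to their means under the normalized speed density [11, Chapter 23].

Under that law, $v=2/U$ has density $R(\kappa)\exp(-\int_0^v\Psi(\kappa/x)\,dx)$. The mean of $\Psi(kU)=\Psi(\kappa/v)$ is therefore
$$
R(\kappa)\int_0^\infty\Psi(\kappa/v)\exp\Big(-\int_0^v\Psi(\kappa/x)\,dx\Big)\,dv=R(\kappa).
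$$
The lemma follows from (6.1). ∎

### 6.4 Proof of Theorem 6.2

Let $\kappa<\infty$. By Skorokhod's representation theorem, we may assume that the random batches almost surely have profile $e^{B(t)-t/2}$. Comparison with FCFS gives
$$
\chi^2\,\mathrm{OPT}(\mathcal B_\ell,z/\chi^2)\le(\chi^2N(\ell)+z)\sup_{h\le\ell}Z(h).
$$
Since $\mathbb E[Z(\ell)^2]=e^H$, the right side is uniformly integrable by the inequalities of Doob and Hölder. We may therefore take expectations in Lemma 6.3. Propositions 4.3 and 4.5 then give, for $z>0$,
$$
\frac{\mathbb E[\mathcal V(w,0)]}{H}-\sqrt{\frac8H}\ \le\ \liminf_{\rho\to1}K^*\ \le\ \limsup_{\rho\to1}K^*\ \le\ \frac{\mathbb E[\mathcal V(w,z)]}{H}+\frac2{\sqrt z}.
$$
Let $H\to\infty$ using Lemma 6.4, and then let $z\to\infty$.

Now let $\kappa=\infty$. Shortening deterministic overheads can only reduce $r(\ell)$. The lower bound above therefore gives $\liminf K^*\ge R(\kappa')$ for every finite $\kappa'$. By dominated convergence, $R(\kappa')\to1$ as $\kappa'\to\infty$. Finally, $K^*\le K_{\rm FCFS}\to1$. ∎

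## 7 Conclusion

Preemption can improve the response time tail of a light-tailed M/G/1 even when it takes server time, but it must be rare while work is building up. The Lull policies preempt only after the queue shows that a surge has ended, and they approach the optimal tail constant. With one class, we found exactly when preemption helps, and, for deterministic overhead and bounded mean residual life, how much it helps in heavy traffic.

Several questions remain. At a fixed load, our general formula is a limit of finite optimization problems, and we do not know how to evaluate it efficiently. Theorems 5.1 and 6.2 are proved only for one class. Finally, all of our results take $t\to\infty$ first, so they do not say how large $t$ must be before the improvement appears.

## A Notation Table

| Notation | Description | Defined in |
|---|---|---|
| $\gamma$, $\chi$, $\varphi$ | decay rate, $\gamma/\lambda$, and $\mathbb E[e^{\gamma S}]$ | Section 2 |
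| $C_k$, $D_k$ | class $k$ pause and resume lengths | Section 2.1 |
| $K_\pi$, $K^*$, $\Phi_\pi$ | tail constant, its infimum, and waste factor | Definition 2.1 |
| $a_j$, $t_j$ | stamp and completion time in a batch | Definition 3.1 |
| $r(\ell,y)$ | batch ratio | Definition 3.1 |
| $Z(h)$, $u_j$ | arrival martingale and its value at stamp $j$ | Section 3 |
| $\psi(x)$, $\psi^*$ | exponential moment of remaining size, and its supremum | Section 5 |
| $m$, $m^*$ | mean size and largest mean residual life | Section 6 |
| $I$, $g$, $\Psi$ | single-job tradeoff functions | Definition 6.1 |

## B Proof of Lemma 3.3

Fix a batch with $n$ jobs, a rate $\theta\in[\gamma/2,\gamma]$, and a schedule whose cost at rate $\theta$ is at most $\mathrm{OPT}_\theta+\varepsilon$, where $\varepsilon\le1$. Let $P$ be its number of preemptions. Without changing the law of the schedule, we may sample in advance one pause and resume pair per class for its $i$th preemption, for each $i$.

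For $M\le P$, let $X_M$ be the total size of the batch plus the pauses and resumes of the first $M$ preemptions. The pairs for preemption $M+1$ are independent of $X_M$, of the event $P>M$, and of the class then preempted. Hence
$$
\mathbb E[e^{\theta X_{M+1}}-e^{\theta X_M};P>M]\ge\zeta\,\mathbb E[e^{\theta X_M};P>M],
$$
where $\zeta=\min_k\mathbb E[e^{\gamma(C_k+D_k)/2}]-1>0$.

Summed over $M$, the left sides total at most $\mathbb E[e^{\theta t_{\max}}]$. This is bounded by a constant that depends only on the batch. So for any $M_0$, some $M\le M_0$ has $\mathbb E[e^{\theta X_M};P>M]=O(1/M_0)$, uniformly in $\theta$ and the schedule.

Modify the schedule so that, in place of its $(M+1)$th preemption, it finishes all jobs without further preemption. Its cost at rate $\theta$ rises by at most $n\,\mathbb E[e^{\theta X_M};P>M]=O(1/M_0)$.

The modified schedule ends by time $X$, the total size plus all pairs sampled for the first $M_0$ preemptions. We have $\mathbb E[e^{\gamma X}]<\infty$, and
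$$
\mathrm{OPT}(\mathcal B,0)\le\mathrm{OPT}_\theta(\mathcal B)+\varepsilon+O(1/M_0)+n\,\mathbb E[e^{\gamma X}-e^{\theta X}].
$$
Letting $\theta\uparrow\gamma$, and then $M_0\to\infty$ and $\varepsilon\to0$, proves the first claim. The same modification at $\theta=\gamma$ proves the second. ∎

If all overheads are zero, then $t_{\max}$ is the total size under every schedule, and both claims follow from dominated convergence. The proofs of Theorems 4.1 and 6.2 use positivity of the overhead nowhere else, so those theorems also cover this case.

## C Proof of Lemma 6.3(b)

By Lemma 3.3, we may take schedules with a bounded number of preemptions and cost at most $\mathrm{OPT}(\mathcal B,0)+1=O(\chi^{-2})$. By fixing their random seeds, we may take them to be deterministic. We write "w.h.p." for "with probability tending to $1$".

Split the jobs into groups of $b=\lceil\chi^{-3/2}\rceil$ and put $\eta=\chi^2b\to0$. We ignore the cost of the last incomplete group. Define:

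- $F_j=S_1+\dots+S_j$ and $L_j=e^{\gamma F_j}/\varphi^j$.
- $\tau_i$, the time at which groups $1,\dots,i$ are all complete, with $\tau_0=0$.
- $f_i$, the number of preemptions of group $i$ jobs, divided by $b$.
- $X_i=\sum_{j\in\text{group }i}e^{\gamma(t_j-a_j)}$, the realized cost of group $i$.

Steps 1–3 bound each $X_i$ in terms of the preemption counts. Step 4 shows that the schedule cannot profit from learning the sizes of later groups. Step 5 combines these facts.

*Step 1: Groups barely overlap.* The following hold w.h.p.

1. Within every group, $\gamma(F_j-mj)$ and $\log L_j$ vary by $o(1)$. Also, $|\log(L_ju_j)|\le\log(1/\chi)$ for all $j$.
2. Every group has $\sum_jS_j^2\le2b\,\mathbb E[S^2]$.
3. The total realized cost is at most $\chi^{-3}$.

These follow from Donsker's theorem, Chebyshev's inequality with a union bound, and Markov's inequality, respectively. Since $L_ju_j=e^{\gamma(F_j-a_j)}$, facts 1 and 3 give $t_j\le F_j+\Delta$ for all $j$, where $\Delta=4\log(1/\chi)/\gamma$. Consequently,
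$$
\text{by time }\tau_i,\text{ the jobs after group }i\text{ have received at most }\Delta\text{ service in total.} \tag{C.1}
$$

Suppose $j$ is the $j'$th job of group $i$. Let $\sigma_j(x)$ be the service given to the other jobs of that group before $j$ is served at age $x$. Define the *delay profile*
$$
d_j(x)=\gamma(\sigma_j(x)-mj').
$$
It is a nondecreasing step function that jumps only at ages where $j$ is preempted.

Call $j$ *premature* if it completes before $\tau_{i-1}$. Let $G_i$ be $1/b$ times the sum of $e^{d_j(S_j)}$ over the jobs of group $i$ that are not premature. Each such job waits for all service and overhead of the earlier groups, so
$$
t_j\ge F_{(i-1)b}+cb\,(f_1+\dots+f_{i-1})+\sigma_j(S_j).
$$
By fact 1, uniformly in $i$,
$$
X_i\ge(1-o(1))\;b\,L_{ib}\,w(i\eta)\,e^{\gamma cb(f_1+\dots+f_{i-1})}\,G_i. \tag{C.2}
$$

*Step 2: A bound for one job.* Fix $\xi\in(0,1]$ and $\omega\ge0$. For a deterministic nondecreasing step function $d$ with finitely many jumps, let
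$$
Y(d)=e^{d(S)}-\frac\xi m\int_0^Sd(x)\,dx+\omega\cdot\#\{\text{jumps of }d\text{ before age }S\}.
$$
We claim that
$$
\mathbb E[Y(d)]\ge\Gamma:=\xi(1-\log\xi)-\sup_{f\ge0}\{\xi I(f)-\omega f\}. \tag{C.3}
$$
Discard any stages that a job cannot reach. If $d$ has value $\delta_i$ on stage $i$, the first two terms of $Y$ have mean $\sum_i(p_ie^{\delta_i}-\xi q_i\delta_i)$. The $i$th summand is convex, with minimizer $\log(\xi q_i/p_i)$, read as $+\infty$ if $p_i=0$.

Suppose two adjacent minimizers are in decreasing order. Take a point between them and project it onto $[\delta_i,\delta_{i+1}]$. Moving both values to this projection increases neither summand, and it merges the two stages. Repeating this leaves a checkpoint list with no more jumps than before. Minimizing each summand separately then gives $\xi(1-\log\xi)$ minus $\xi$ times the list's gain. This proves (C.3).

*Step 3: A bound for one group.* We show that for every $\varepsilon>0$, w.h.p.
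$$
G_i\ge g(f_i)-\varepsilon\quad\text{for all }i. \tag{C.4}
$$
Fix a small $\varepsilon_1>0$ and a large multiple $\Lambda$ of it. Round $d_j$ down to a multiple of $\varepsilon_1$ and clip it to $[-\Lambda,\Lambda]$. Call the result $\hat d_j$, and let $Y_j$ be $Y(\hat d_j)$ evaluated at size $S_j$.

Every nondecreasing profile with these finitely many values has $|Y|=O(1+S)$. By (C.3), for small $\theta>0$, each such deterministic profile satisfies $\mathbb E[e^{-\theta Y}]\le e^{-\theta\Gamma+O(\theta^2)}$.

We extend this to the adaptive schedule. For each job in the group, take the supremum of the conditional mean of $e^{-\theta Y_j}$ over deterministic continuations of its rounded profile. A slice changes only the served job's supremum. Its profile value and target age are known when the slice begins, so that supremum does not increase in conditional mean. The product of the suprema is therefore a supermartingale, and
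$$
\mathbb E\big[e^{-\theta\sum_jY_j}\big]\le e^{b(-\theta\Gamma+O(\theta^2))}.
$$
By Markov's inequality and a union bound, w.h.p. every group has
$$
\frac1b\sum_jY_j\ge\Gamma-\varepsilon_1. \tag{C.5}
$$

Next we undo the rounding. We may assume $G_i\le1$, since otherwise (C.4) is immediate. By (C.1), a premature job has $d_j(S_j)\le4\log(1/\chi)-\gamma mj'$. So only $O(\chi^{-1}\log(1/\chi))$ premature jobs have $d_j(S_j)>-\Lambda$. Using $(x^+)^2\le2e^x$ for the jobs that are not premature, we get
$$
\frac1b\sum_je^{\hat d_j(S_j)}\le G_i+e^{-\Lambda}+o(1),\qquad\frac1b\sum_j\big((d_j(S_j)-\Lambda)^+\big)^2\le2e^{-\Lambda}+o(1).
$$

The sum $\sum_j\int_0^{S_j}\sigma_j$ counts each pair of work units from different jobs in the group exactly once. It is therefore the same as under FCFS. By facts 1 and 2,
$$
\sum_j\int_0^{S_j}d_j=\sum_jS_j\,\gamma\big(F_{j-1}-F_{(i-1)b}-mj'\big)=o(b).
$$
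We also have $\hat d_j\ge d_j-\varepsilon_1-(d_j(S_j)-\Lambda)^+$. By Cauchy–Schwarz and fact 2,
$$
\frac1b\sum_j\int_0^{S_j}\hat d_j\ge-O(\varepsilon_1+e^{-\Lambda/2})-o(1),
$$
where the implied constant depends only on the size distribution. Substituting these bounds into (C.5) gives
$$
G_i\ge\Gamma-\omega f_i-O(\varepsilon_1+e^{-\Lambda/2})-o(1).
$$

For $f_0\ge0$, choose $\xi=g(f_0)$ and $\omega=\xi I'(f_0)$, using the right derivative. Concavity of $I$ gives $\Gamma=g(f_0)+\omega f_0$. So the line $\Gamma-\omega f$ meets $g$ at $f_0$, and its slope is bounded uniformly in $f_0$. The choice $\xi=g(\infty)$, $\omega=0$ gives the constant line $g(\infty)$.

The maximum of finitely many such lines is at least $g-\varepsilon/2$ on $[0,\infty)$. Taking $\varepsilon_1$ small and $\Lambda$ large proves (C.4).

*Step 4: Little is known about later groups.* Let $M_j(t)$ be the conditional mean of $e^{\gamma S_j}/\varphi$ given the history at time $t$. We show that, uniformly in $i$,
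$$
\mathbb P\Big[\prod_{j>ib}M_j(\tau_i)>e^\varepsilon\Big]\to0. \tag{C.6}
$$
Stop at $\tau_i$, or earlier if the jobs after group $i$ receive $2\Delta$ service in total. By (C.1), w.h.p. this stopping time is $\tau_i$.

The logarithm of the product is at most $\sum_{j>ib}(M_j-1)$. These martingales are orthogonal, because each slice changes only one of them. It therefore suffices to show that $\sum_{j>ib}\mathbb E[(M_j-1)^2]\to0$ at the stopping time.

Fix $\theta_0>0$ with $\mathbb E[e^{4\theta_0S}]<\infty$. Since $\psi^*=1+O(\chi)$, we always have $|M_j-1|=O(\chi e^{\theta_0S_j})$.

Fix a small age $x_0>0$ and put $p_0=\mathbb P[S\le x_0]$. If job $j$ has age $x\le x_0<S_j$, then
$$
0\le M_j-1=\frac{\mathbb E[\varphi-e^{\gamma S};S\le x]}{\varphi\,\mathbb P[S>x]}\le\frac{\chi p_0}{1-p_0}.
$$
Every other job after group $i$ has size at most $x_0$ or age above $x_0$. The expected number of these is at most $np_0+2\Delta/x_0$. By Cauchy–Schwarz,
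$$
\sum_{j>ib}\mathbb E[(M_j-1)^2]\le\frac{n\chi^2p_0^2}{(1-p_0)^2}+O\Big(\chi^2\sqrt{n\,(np_0+2\Delta/x_0)}\Big).
$$
Because $n\chi^2\to H$ and $\Delta=o(n)$, the limit superior is $O(\sqrt{p_0})$. Sizes are positive, so $p_0\to0$ as $x_0\to0$. This proves (C.6).

*Step 5: Changing measure.* Define $d\mathbb Q=L_n\,d\mathbb P$. The second moment $\mathbb E[L_n^2]=(1+O(\chi^2))^n$ is bounded. Hence every event that holds w.h.p. under $\mathbb P$ also does so under $\mathbb Q$.

The cost $X_i$ is known at time $\tau_i$. The likelihood ratio of the history at that time is $L_{ib}\prod_{j>ib}M_j(\tau_i)$. Therefore
$$
\chi^2\sum_i\mathbb E[X_i]=\mathbb E_{\mathbb Q}\left[\sum_i\frac{\chi^2X_i}{L_{ib}\prod_{j>ib}M_j(\tau_i)}\right]. \tag{C.7}
$$

Call group $i$ *good* if the product in (C.6) is at most $e^\varepsilon$. By Markov's inequality, w.h.p. all but a vanishing fraction of the groups are good. By (C.2) and (C.4), w.h.p. the sum inside (C.7) is at least
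$$
(1-O(\varepsilon))\sum_{i\text{ good}}\eta\,w(i\eta)\,e^{\gamma cb(f_1+\dots+f_{i-1})}\,g(f_i).
$$

Choose $\bar f$ with $g(\bar f)\le(1+\varepsilon)g(\infty)$, and replace each $f_i$ by $\min\{f_i,\bar f\}$. This increases the sum by a factor of at most $1+\varepsilon$. Since $\gamma cb=(k+o(1))\eta$, every term is now $O(\eta)$. Restoring the groups that are not good therefore changes the sum by $o(1)$.

The full sum is within $o(1)$ of the objective in $\mathcal V(w,0)$ for the step function with values $\min\{f_i,\bar f\}$. Thus, with $\mathbb Q$-probability tending to $1$, the nonnegative sum in (C.7) is at least $(1-O(\varepsilon))\,\mathcal V(w,0)-o(1)$. Taking expectations and letting $\varepsilon\to0$ proves the lemma. ∎
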